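# Robust Appointment Scheduling under Separable Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust appointment scheduling has a closed-form solution when idle time has one common cost rate and the processing times range over a box. A box, however, allows every patient to take the maximum time on the same day, and planning for that event can be very wasteful. We show that simple rules remain provably good for every uncertainty set defined by one separable budget constraint. This class contains the Bertsimas–Sim sets, axis-parallel ellipsoids and weighted $\ell_q$-balls, and each job may have its own deviation profile. Costs are linear, with a common underage rate and job-dependent overage rates.

For convex budgets and a fixed job order, a backward recursion with one tuned parameter comes within a factor $18+\epsilon$ of the optimum. If the order is free and overtime costs at least as much as idle time, a one-dimensional formula per job determines both its slot and its position, within a factor 17. For arbitrary overage and overtime rates we give a polynomial-time 33-approximation algorithm. For nonconvex budgets all factors double. To our knowledge, these are the first constant-factor guarantees for ordering under Bertsimas–Sim or ellipsoidal uncertainty.

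**Keywords and phrases** Robust Optimization, Budgeted Uncertainty, Health Care Scheduling, Approximation Algorithms

## 1 Introduction

A clinic announces appointment times before it knows how long each treatment will take. Generous slots leave staff and equipment idle, which causes *underage* cost. Tight slots create delays that pass from one patient to the next, which causes *overage* cost. Often the clinic may also choose the order of the patients, whom we call jobs.

Cayirli and Veral [6] asked for scheduling rules that are easy to use. Mittal, Schulz and Stiller [14] found one by means of robust optimization. They let every processing time range over an interval and minimize the worst-case cost. For a fixed order they obtain an optimal schedule in closed form, and from it they derive approximation algorithms for ordering.

Their solution depends on the uncertainty set being a box. In its worst cases, a job that runs late is followed only by jobs of maximum length, so a delay never dies out. Robust optimization normally avoids such pessimism by limiting the total deviation, as in the ellipsoids of Ben-Tal and Nemirovski [3] or the budgets of Bertsimas and Sim [4].

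A budget changes the problem considerably. Jobs now compete for it, and one buffer can protect many of them. In Section 4 we give an instance with $n$ jobs on which the schedule for the enclosing box loses a factor $\Omega(\sqrt n)$. A poor order loses the same factor there, although every order is 2-approximate for the box. We ask whether simple rules with guarantees survive this change, and we obtain the following results.

**One Model for the Standard Budgets.** Every job has its own function that prices deviations from its nominal processing time. A scenario is admissible if the total price is at most one. We allow any lower semicontinuous prices with bounded admissible deviations. They need not be symmetric or convex, and different jobs may have unrelated prices. The factors below are for convex prices and double otherwise.

**A One-pass Schedule.** For a fixed order, we go through the jobs from last to first and keep a single number, the delay that the rest of the day can tolerate. Each slot is obtained from one equation in one variable. With a suitable value of one global parameter, the result is an $(18+\epsilon)$-approximation.

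**An Index Rule.** Suppose that overtime costs at least as much as idle time. Each job minimizes a convex function of one variable, which depends on its own data and on one global parameter. The minimum is the job's buffer, and the jobs are sorted by their minimizers. With one closing buffer and a suitable parameter, this is a 17-approximation. For ellipsoids it gives a cube-root formula for the buffers.

**Ordering with Arbitrary Rates.** If overtime is cheap, some jobs should be left unprotected at the end of the day. A linear program selects them, and the index rule handles the rest. This gives a 33-approximation.

We have not optimized the constants, and for the box the known results are sharper. What is new is that the constants depend neither on the number of jobs, nor on the cost rates, nor on the shape or size of the budget.

### Related Work

The closest work is [14]. It uses the same costs, without a separate overtime rate, and also notes that ordering for the box admits an approximation scheme. Schulz and Udwani [15] keep the box and allow job-dependent underage rates. They give a 2-approximation for a fixed order and prove that ordering is strongly NP-hard. Harks [10], using an equivalence of Gmeiner and Schulz [8], proves that ordering is NP-hard even for a common underage rate. Our ordering problem contains that one. Bauerhenne, Kolisch and Schulz [1] study interval uncertainty with waiting time guarantees. Budgeted uncertainty has been studied for classical machine scheduling objectives, for example in [5], where no appointment times are chosen.

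In the stochastic model, Begen and Queyranne [2] solve the fixed-order problem for discrete distributions under conditions on the rates. De Kemp, Mandjes and Olver [7] bound the performance of the smallest-variance-first order under assumptions on the distributions. Mak, Rong and Zhang [13] prove that this order is optimal, under a mild condition, when only means and variances are known. Our results concern worst-case cost and make no claim about expected cost.

Several ingredients come from earlier work. The allowance $\beta_i$ defined below is a worst-case analogue of the effective bandwidth of a traffic source [11]. Cost balancing appears in [14] and, for inventory control, in [12]. Treating separately a final group of jobs whose total overage rate is about the underage rate is an idea of [14]. We round an interval-indexed linear program in the manner of [9]. The main new step is the converse in Lemmas 12 and 13: every good schedule, in any order, pays for the allowances at the tolerances given by our recursion.

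## 2 Appointment Scheduling and Ordering under a Budget

An instance has jobs $N=\{1,\dots,n\}$, an underage rate $u>0$ and an overtime rate $o_0\ge0$. Job $i$ has an overage rate $o_i>0$ and a nominal processing time $\mu_i\ge 0$. Its actual processing time is $\mu_i+x_i$, where $x_i$ lies in a compact set $E_i\subseteq[-\mu_i,\infty)$ that contains $0$. Its *price* $\psi_i:E_i\to[0,1]$ is lower semicontinuous, with $\psi_i(0)=0$. The set of scenarios is

$$X=\Big\{x\in\prod_{i}E_i:\ \sum_i\psi_i(x_i)\le1\Big\}.$$

The bound $\psi_i\le1$ is no restriction, since dearer deviations never occur. We assume $X\ne\{0\}$ and write $X_+=X\cap\mathbb R^n_+$. Setting coordinates of a scenario to zero gives another scenario.

The price $\psi_i=0$ on an interval gives a box. The price $|x|/(\Gamma\Delta_i)$ on $[-\Delta_i,\Delta_i]$, with $\Gamma\ge1$, gives a Bertsimas–Sim set. The price $|x/\rho_i|^q$ on $[-\rho_i,\rho_i]$ gives a weighted $\ell_q$-ball.

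An instance is *convex* if every $E_i$ is an interval and every $\psi_i$ is convex. Statements about running time assume rational data, and prices given as finite tables or as convex piecewise linear functions.

Number the jobs in the order of processing. A schedule is a vector $s\in\mathbb R^n$ of *slacks*, and job $i$ receives a slot of length $\mu_i+s_i$. All slots that we construct have non-negative length. The delay and the idle time at the end of slot $i$ are

$$W_i=(W_{i-1}+x_i-s_i)^+,\qquad I_i=(s_i-x_i-W_{i-1})^+,$$

where $W_0=0$. The cost in scenario $x$ and the worst-case cost are

$$f(s,x)=u\sum_iI_i+\sum_io_iW_i+o_0W_n,\qquad F(s)=\max_{x\in X}f(s,x).$$

We call the last two terms of $f$ the overage cost. The *scheduling problem* is to minimize $F$ for a given order. In the *scheduling and ordering problem* we minimize over the order as well. In each case $\mathrm{OPT}$ denotes the optimal value.

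Write $z[j,k]=\sum_{i=j}^kz_i$, with empty sums equal to zero. Unrolling the recursion gives

$$W_k=\max_{1\le j\le k+1}(x-s)[j,k],\qquad \sum_iI_i=\max_{0\le k\le n}(s-x)[1,k].\tag{1}$$

Hence $f$ is positively homogeneous and subadditive in $(s,x)$. Moreover, if $s,x\ge0$, the total idle time is at most $s[1,n]$.

For $K\ge0$, the *allowance* of job $i$ at tolerance $K$ is

$$\beta_i(K)=\max\{x-K\psi_i(x):\ x\in E_i,\ x\ge0\}.$$

This function is non-negative, non-increasing and convex. It is 1-Lipschitz because $\psi_i\le1$. For $\lambda>0$ let

$$g_i(\lambda)=\min_{K\ge0}\Big(\beta_i(K)+\frac{o_iK^2}{\lambda}\Big),\tag{2}$$

and call the unique minimizer $\kappa_i(\lambda)$ the *index* of job $i$. Finally, for $y\in\mathbb R^n_+$ let

$$\sigma^+(y)=\max_{x\in X}y\cdot x,\qquad \sigma^-(y)=\max_{x\in X}(-y\cdot x).$$

Both functions are monotone, positively homogeneous and subadditive. We write $\mathbf 1_S$ for the incidence vector of $S\subseteq N$. Our main results are the following.

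▶ **Theorem 1.** *For convex instances of the scheduling problem and every $\epsilon>0$, the backward schedule of Definition 8, with its parameter chosen by a geometric search, is a polynomial-time $(18+\epsilon)$-approximation.*

▶ **Theorem 2.** *Consider a convex instance of the scheduling and ordering problem with $o_0+o_i\ge u$ for all $i$. For $\lambda>0$, order the jobs by non-decreasing $\kappa_i(\lambda)$, give job $i$ the slack $g_i(\lambda)$, and add $\sigma^+(\mathbf 1_N)$ to the last slack. The cost of this solution is at most*

$$B(\lambda)=\lambda+u\sum_ig_i(\lambda)+u\big(\sigma^+(\mathbf 1_N)+\sigma^-(\mathbf 1_N)\big).$$

*The function $B$ is convex, and $B(2\,\mathrm{OPT})\le17\,\mathrm{OPT}$.*

▶ **Theorem 3.** *For convex instances with arbitrary overage and overtime rates, the scheduling and ordering problem has a polynomial-time 33-approximation algorithm.*

A standard argument of Shapley–Folkman type removes the convexity assumption.

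▶ **Lemma 4.** *Replace every price by its convex envelope on $\operatorname{conv}E_i$. For either problem, an $\alpha$-approximate solution of the resulting convex instance is $2\alpha$-approximate for the original instance.*

**Proof.** Let $G_i=\{(x,b):x\in E_i,\ \psi_i(x)\le b\le1\}$, a compact set. The new scenario set $\hat X\supseteq X$ is the projection onto $x$ of

$$Q=\Big\{(x_i,b_i)_{i\in N}\in\prod_i\operatorname{conv}G_i:\ \sum_ib_i\le1\Big\}.$$

At an extreme point of $Q$, at most one component is not extreme in its set $\operatorname{conv}G_i$. Indeed, two such components could be moved back and forth along segments while $\sum_i b_i$ stays fixed. The extreme components lie in the sets $G_i$.

So the projection of an extreme point is the sum of a point of $X$ and a vector with at most one nonzero coordinate, and that vector lies in $\operatorname{conv}X$. Hence $\hat X\subseteq2\operatorname{conv}X$. By (1), the worst-case cost of $2s$ over $\hat X$ is at most $2F(s)$, so the optimum at most doubles. ◀

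The same scaling argument covers convex prices that are not piecewise linear. Approximating each of them from below within $\epsilon/n$ gives a scenario set between $X$ and $(1+\epsilon)X$. From now on, all instances are convex.

## 3 Robust Appointment Scheduling with a Fixed Job Order

In this section the order is $1,\dots,n$, and $O_i=o_0+o[i,n]$. Suppose that we aim for an overage cost of at most $\lambda$. If no slack follows job $i$, we can tolerate a delay of $\lambda/O_i$ at that job. Slack reserved for absorbing delays raises the tolerance. The following recursion, which is that of a resistor ladder, combines the two effects.

▶ **Definition 5.** The *tolerances* for a target $\lambda>0$ and *reserves* $t\in\mathbb R^n_+$ are given by $K_{n+1}=\lambda/o_0\in(0,\infty]$ and

$$\frac1{J_i}=\frac1{K_{i+1}}+\frac{o_i}{\lambda},\qquad K_i=J_i+t_i\qquad(i=n,\dots,1).$$

The map from $K_{i+1}$ to $J_i$ is non-decreasing and 1-Lipschitz. By backward induction,

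$$\lambda/O_i\le J_i\le\lambda/O_i+t[i+1,n].\tag{3}$$

The target is met if every job that deviates receives its allowance on top of its reserve.

▶ **Lemma 6.** *Let $x\in X_+$ and $s\ge t$. Suppose that $s_i\ge t_i+\beta_i(K_i)$ whenever $x_i>0$. Then the overage cost of $s$ in scenario $x$ is at most $\lambda$.*

**Proof.** The assumptions give $x_i-s_i\le K_i\psi_i(x_i)-t_i$ for every $i$. We show by induction that

$$\frac{W_i}{K_{i+1}}+\frac1\lambda\sum_{j\le i}o_jW_j\le\sum_{j\le i}\psi_j(x_j).\tag{4}$$

This is clear for $i=0$. Let $q=W_{i-1}/K_i+\psi_i(x_i)$. The induction hypothesis and the budget give $q\le1$, so

$$W_i\le(qK_i-t_i)^+\le qJ_i.$$

Therefore $W_i/K_{i+1}+o_iW_i/\lambda=W_i/J_i\le q$, which proves (4). For $i=n$, the left side of (4) is the overage cost divided by $\lambda$. ◀

Near the end of the day, delay may be cheaper than idle time. Let $\Theta_i=\min(u,O_i)$, and let $m$ be the number of jobs with $O_i\ge u$. These are the jobs $1,\dots,m$. The remaining jobs get no buffer, and we shorten their slots in case jobs finish early. Put $D_k=\sigma^-(\mathbf 1_{\{1,\dots,k\}})$, with $D_0=0$, and

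$$s_i^-=\begin{cases}0&\text{if }i\le m,\\ -(D_i-D_{i-1})&\text{if }i>m.\end{cases}$$

Since $\sigma^-$ is monotone and subadditive, $-\mu_i\le s_i^-\le0$. For $y\in\mathbb R^n_+$ define

$$\Phi^-(y)=\int_0^\infty\sigma^-\big(\mathbf 1_{\{i:\,y_i>h\}}\big)\,dh,\qquad\Phi(y)=\sigma^+(y)+\Phi^-(y).$$

Both functions are monotone and positively homogeneous. With $\Theta_{n+1}=0$ we have

$$\Phi^-(\Theta)=\sum_k(\Theta_k-\Theta_{k+1})D_k=\sum_k\Theta_k(D_k-D_{k-1}).\tag{5}$$

▶ **Lemma 7.** *If $x\in X$ and $x\le0$, then $f(s^-,x)\le\Phi^-(\Theta)$.*

**Proof.** We have $s^-[1,k]=-(D_k-D_m)^+$ and $-x[1,k]\le D_k$. By (1), the total idle time is at most $D_m$, and $W_k\le(D_k-D_m)^+$. So the cost is at most $uD_m+\sum_{k>m}O_k(D_k-D_{k-1})$, which equals (5). ◀

It remains to choose the reserves. A larger reserve raises the tolerance, and so it lowers the allowances of the current job and of earlier jobs. We balance each reserve against the job's own allowance.

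▶ **Definition 8.** The *backward schedule* for $\lambda>0$ is computed for $i=n,\dots,1$, together with its tolerances. For $i>m$ set $t_i=0$. For $i\le m$ let $t_i\ge0$ be the unique solution of

$$t_i=\beta_i(J_i+t_i).$$

The slacks are $s=2t+s^-$.

The next theorem is a more precise form of Theorem 1.

▶ **Theorem 9.** *For every $\lambda>0$, the backward schedule costs at most*

$$\lambda+2u\,t[1,m]+\Phi(\Theta).\tag{6}$$

*If $\lambda=2Z$ and $Z\ge\mathrm{OPT}$, then (6) is at most $18Z$.*

For the proof, and for Lemmas 10–13, fix any schedule $s^*$ with $F(s^*)\le Z$.

▶ **Lemma 10.** $\Phi(\Theta)\le2Z$.

**Proof.** Applying (1) to a scenario that attains $D_k$ gives $s^*[1,k]+D_k\le Z/u$. In every scenario $x$, the delays under $s^*$ therefore satisfy

$$W_k\ge x[1,k]-s^*[1,k]\ge x[1,k]+D_k-Z/u.$$

Multiply by $\Theta_k-\Theta_{k+1}\ge0$ and sum over $k$. The multipliers add up to at most $u$, and each is at most the coefficient of $W_k$ in $f$. By (5), we get $Z\ge\Theta\cdot x+\Phi^-(\Theta)-Z$. Now maximize over $x$. ◀

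The slacks of $s^*$ may be negative. Let $r_i\ge0$ be the idle time $I_i$ of $s^*$ in the scenario $x=0$, and view $r$ as a schedule.

▶ **Lemma 11.** *We have $r[1,n]\le Z/u$. In every scenario $x\in X_+$, the overage cost of $r$ is at most $Z$.*

**Proof.** The first claim follows from $f(s^*,0)\le Z$. Let $w_i$ be the delay of $s^*$ in scenario $0$. Then $w_{i-1}-s_i^*=w_i-r_i$ and $w_ir_i=0$. Let $W_i$ and $W_i^*$ be the delays of $r$ and $s^*$ in scenario $x$. If $W^*_{i-1}=w_{i-1}+W_{i-1}$, then

$$W_i^*=(w_i+W_{i-1}+x_i-r_i)^+=w_i+W_i.$$

The last equality holds because $W_{i-1}+x_i\ge0$ and one of $w_i,r_i$ is zero. By induction, $W_i\le W_i^*$ for all $i$. ◀

Let $t^*=2r$, and let $J_i^*,K_i^*$ be the tolerances for the target $\lambda=2Z$ and the reserves $t^*$.

▶ **Lemma 12.** *In every scenario $x\in X_+$, the delays of $r$ satisfy $W_k\le J_k^*$ for all $k$.*

**Proof.** Fix $k$. We may set $x_i=0$ for $i>k$, since this does not change $W_k$. Let $v_i=\max(W_i/J_i^*,\frac12)$. For $k\le i<n$ we have $W_i\le W_{i+1}+t^*_{i+1}/2$, and so

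$$\frac{W_i}{K^*_{i+1}}\le\frac{W_{i+1}+t^*_{i+1}/2}{J^*_{i+1}+t^*_{i+1}}\le v_{i+1}.$$

Definition 5 now gives $v_i\le v_{i+1}+o_iW_i/\lambda$. It also gives $v_n\le\frac12+(o_n+o_0)W_n/\lambda$. Adding these inequalities and using Lemma 11 yields $v_k\le\frac12+Z/\lambda=1$. ◀

The next lemma is the central step. The adversary may be unable to afford all the deviations that define the allowances at once. We divide them into affordable pieces and apply Lemma 12 to each piece. For $i<m$ write $R_i=K^*_{i+1}-J_i^*\ge0$.

▶ **Lemma 13.** *If $m\ge1$, then*

$$K_1^*+R[1,m-1]=t^*[1,m]+J_m^*\le4Z/u\tag{7}$$

*and*

$$\sum_{i\le m}\beta_i(K_i^*)\le5Z/u.\tag{8}$$

**Proof.** Both sides of the equation in (7) equal $\sum_{i\le m}K_i^*-\sum_{i<m}J_i^*$. By (3), this is at most $t^*[1,n]+\lambda/O_m$. Each of these two terms is at most $2Z/u$, by Lemma 11 and $O_m\ge u$.

For $i\le m$, choose $\xi_i\ge0$ attaining $\beta_i(K_i^*)$ and put $b_i=\psi_i(\xi_i)\le1$. Thus $\beta_i(K_i^*)=\xi_i-b_iK_i^*$.

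Pack the jobs $m,m-1,\dots,1$, in this order and with sizes $b_i$, into pieces of capacity one. When a job does not fit, put the fraction that fits into the current piece and open a new piece for the rest. Each piece is an interval of jobs, and consecutive pieces share at most one job. Every piece is full, except possibly the one opened last, which contains job 1.

Consider a piece with jobs $j,\dots,k$ and fractions $\alpha_j,\dots,\alpha_k$. By convexity, $\psi_i(\alpha_i\xi_i)\le\alpha_ib_i$. So the vector with entries $\alpha_i\xi_i$ on the piece and zeros elsewhere lies in $X_+$. Lemma 12 and (1) give

$$\sum_{i=j}^k\alpha_i\xi_i\le J_k^*+r[j,k]\le K_k^*+r[j,k-1].\tag{9}$$

Since $K^*_{i+1}\le K_i^*+R_i$, we also have

$$K_k^*\le K_i^*+R[j,k-1]\qquad(j\le i\le k).\tag{10}$$

If the piece is full, the weights $\alpha_ib_i$ add up to one. Averaging (10) with these weights and inserting the result into (9) gives

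$$\sum_{i=j}^k\alpha_i\beta_i(K_i^*)\le r[j,k-1]+R[j,k-1].$$

For the piece opened last, use $\beta_i(K_i^*)\le\xi_i$ together with (9) and the case $i=1$ of (10). This gives the same inequality with $K_1^*$ added on the right.

The index sets $\{j,\dots,k-1\}$ of different pieces are disjoint, and the fractions of each job add up to one. Summing over the pieces, we obtain

$$\sum_{i\le m}\beta_i(K_i^*)\le r[1,n]+K_1^*+R[1,m-1]\le5Z/u.$$ ◀

**Proof of Theorem 9.** Split a scenario into its negative part $x'\le0$, its positive part $x''$ on the jobs $i\le m$, and its positive part $x'''$ on the other jobs. All three lie in $X$, and subadditivity gives

$$f(s,x)\le f(s^-,x')+f(2t,x'')+f(0,x''').$$

The first term is at most $\Phi^-(\Theta)$ by Lemma 7. The second is at most $2u\,t[1,m]+\lambda$ by Lemma 6, because $2t_i=t_i+\beta_i(K_i)$ for $i\le m$. The third equals $\sum_{i>m}O_ix'''_i\le\sigma^+(\Theta)$. This proves the bound (6).

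Now let $\lambda=2Z$. We claim that, for $i\le m$,

$$t_i+(K_i^*-K_i)^+\le(J_i^*-J_i)^++t_i^*+\beta_i(K_i^*).\tag{11}$$

If $K_i\ge K_i^*$, the left side is $t_i=\beta_i(K_i)\le\beta_i(K_i^*)$. Otherwise it equals $K_i^*-J_i=J_i^*-J_i+t_i^*$. This proves the claim.

For $i<m$, the map from $K_{i+1}$ to $J_i$ is non-decreasing and 1-Lipschitz, so $(J_i^*-J_i)^+\le(K^*_{i+1}-K_{i+1})^+$. By (3), $(J_m^*-J_m)^+\le t^*[m+1,n]$. Hence the inequalities (11) telescope to

$$t[1,m]\le t^*[1,n]+\sum_{i\le m}\beta_i(K_i^*)\le7Z/u.$$

This bound is trivial if $m=0$. With Lemma 10, the value (6) is at most $2Z+14Z+2Z=18Z$. ◀

**Proof of Theorem 1.** Let $\delta$ be the largest absolute value in $\bigcup_iE_i$, and let $h_1=\min(u,o_1,\dots,o_n)$. Lemma 10 and the schedule $s=0$ show that

$$h_1\delta/2\le\mathrm{OPT}\le n\delta(u+O_1).\tag{12}$$

Try $\lambda=2Z$ for all $Z$ in a geometric grid of ratio $1+\epsilon/18$ that covers this range, and keep the schedule for which (6) is smallest. Theorem 9 gives the guarantee.

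The grid has polynomial size. The values of $\sigma^\pm$ are optima of linear programs. Each step of the recursion applies a linear fractional map and solves a piecewise linear equation, so the encoding lengths remain polynomial. ◀

## 4 Robust Appointment Scheduling and Ordering

The tolerances depend on the order, but the numbers $g_i(\lambda)$ do not. Lemma 13 turns these numbers into a lower bound for every order.

▶ **Lemma 14.** *If an order admits a schedule of cost at most $Z$, then*

$$u\sum_{i:\,O_i\ge u}g_i(2Z)\le13Z.$$

**Proof.** Use the notation of Section 3, and assume $m\ge1$. Insert $K=J_i^*$ into (2). As $\beta_i$ is 1-Lipschitz,

$$g_i(\lambda)\le\beta_i(K_i^*)+t_i^*+o_i(J_i^*)^2/\lambda.$$

For $i<m$, Definition 5 gives $R_i=o_iJ_i^*K^*_{i+1}/\lambda\ge o_i(J_i^*)^2/\lambda$. For $i=m$, it gives $J_m^*\le\lambda/o_m$, so $o_m(J_m^*)^2/\lambda\le J_m^*$. By (7) and (8),

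$$\sum_{i\le m}g_i(\lambda)\le\sum_{i\le m}\beta_i(K_i^*)+\big(t^*[1,m]+J_m^*\big)+R[1,m-1]\le(5+4+4)\,Z/u.$$ ◀

Conversely, the slacks $g_i(\lambda)$ suffice once the jobs are sorted by index. We state this in a form that allows some jobs to be left unprotected.

▶ **Definition 15.** Let $\lambda>0$, and let $T\subseteq N$ be an ordered set, called the *tail*. The *index schedule* is built as follows.

1. Process the jobs outside $T$ first, by non-decreasing $\kappa_i(\lambda)$, with slacks $g_i(\lambda)$.
2. Add $\sigma^+(\mathbf 1_{N\setminus T})$ to the slack of the last of these jobs, if there is one.
3. Append the jobs of $T$ in their given order, with slack zero.
4. Add the vector $s^-$ of the resulting order.

▶ **Lemma 16.** *Let $O$ and $\Theta$ refer to the order of the index schedule. Let $O_T$ agree with $O$ on $T$ and vanish elsewhere. The index schedule costs at most*

$$\lambda+u\sum_{i\notin T}g_i(\lambda)+u\,\sigma^+(\mathbf 1_{N\setminus T})+\sigma^+(O_T)+\Phi^-(\Theta).\tag{13}$$

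**Proof.** By subadditivity and Lemma 7, Step 4 and the negative part of the scenario together contribute at most $\Phi^-(\Theta)$. It remains to consider the slacks of Steps 1–3 and a scenario $x\in X_+$. The underage cost is then bounded by the second and third terms of (13).

View the jobs outside $T$ as an instance of their own, with overtime rate zero. Take the reserves $t_i=o_i\kappa_i^2/\lambda$. We show by backward induction that $K_i\ge\kappa_i$. For the last of these jobs, $K_{i+1}=\infty$. For the others, $K_{i+1}\ge\kappa_{i+1}\ge\kappa_i$. In both cases

$$J_i\ge\frac{\kappa_i}{1+o_i\kappa_i/\lambda}\ge\kappa_i-t_i,$$

so $K_i\ge\kappa_i$. Consequently $g_i(\lambda)=t_i+\beta_i(\kappa_i)\ge t_i+\beta_i(K_i)$. By Lemma 6, the overage cost of these jobs is at most $\lambda$.

By (1), the buffer of Step 2 leaves no delay at the end of their last slot. The remaining overage cost, including overtime, is therefore $\sum_{i\in T}O_ix_i\le\sigma^+(O_T)$. ◀

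**Proof of Theorem 2.** The assumption on the rates gives $m=n$, $\Theta=u\mathbf 1_N$ and $s^-=0$ for every order. The solution in the theorem is thus the index schedule with $T=\emptyset$, and (13) equals $B(\lambda)$. Each $g_i$ is convex, because $K^2/\lambda$ is jointly convex in $(K,\lambda)$. Lemmas 10 and 14, applied to an optimal order with $Z=\mathrm{OPT}$, give $B(2Z)\le2Z+13Z+2Z$. ◀

For the two most common uncertainty sets, (2) can be solved by hand.

| Uncertainty set | Range of $\lambda$ | Index $\kappa_i$ | Slack $g_i$ |
|---|---|---|---|
| Bertsimas–Sim | $\lambda\ge2\Gamma^2o_i\Delta_i$ | $\Gamma\Delta_i$ | $\Gamma^2o_i\Delta_i^2/\lambda$ |
| Bertsimas–Sim | otherwise | $\lambda/(2\Gamma o_i)$ | $\Delta_i-\lambda/(4\Gamma^2o_i)$ |
| Ellipsoid with semi-axes $\rho_i$ | $\lambda\ge o_i\rho_i$ | $\frac12(\lambda\rho_i^2/o_i)^{1/3}$ | $\frac34(o_i\rho_i^4/\lambda)^{1/3}$ |
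| Ellipsoid with semi-axes $\rho_i$ | otherwise | $\lambda/(2o_i)$ | $\rho_i-\lambda/(4o_i)$ |

If the semi-axes are proportional to standard deviations, the jobs in the third row are sorted by variance divided by overage rate.

Here is the example announced in the introduction. Let $u=1$, $o_0=0$ and $k\ge4$. Take $k$ deterministic jobs with overage rate $k$. Take also $k$ uncertain jobs with overage rate 1, whose deviations are non-negative and add up to at most 1. The index rule with $\lambda=\sqrt k$ costs at most $2\sqrt k+1$.

The schedule of [14] for the enclosing box gives each uncertain job a slack of at least $\frac12$, so it costs at least $k/2$. Next, suppose that each uncertain job is followed by a deterministic one, and consider any schedule. Either its nominal idle time $r[1,n]$ is at least $k/2$, or some such pair has nominal idle time below $\frac12$. In the second case, a unit deviation delays the deterministic job of that pair by more than $\frac12$. So this order costs at least $k/2$ as well.

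For general rates we have to choose the tail. Fix $\epsilon=1/200$. Take levels $0=h_0<h_1<\dots<h_L=u$, with $h_1$ as in (12), with $h_{\ell+1}\le(1+\epsilon)h_\ell$ for $\ell\ge1$, and with $L=O(1+\log(u/h_1))$. Put $d_\ell=h_{\ell+1}-h_\ell$.

For a guess $Z>0$, we use vectors $y_\ell=(y_{i\ell})_{i\in N}$, where $y_{i\ell}$ stands for the statement $O_i>h_\ell$. The constraints are

$$1\ge y_{i0}\ge y_{i1}\ge\dots\ge y_{iL}\ge0\qquad(i\in N),\tag{14a}$$

$$\sum_io_i(1-y_{i\ell})\le(h_\ell-o_0)^+\qquad(0\le\ell\le L),\tag{14b}$$

$$u\sum_ig_i(2Z)\,y_{iL}\le13Z,\tag{14c}$$

$$\sigma^+\Big(\sum_{\ell<L}d_\ell y_\ell\Big)+\sum_{\ell<L}d_\ell\,\sigma^-(y_\ell)\le2(1+\epsilon)Z.\tag{14d}$$

For piecewise linear prices, each value of $\sigma^\pm$ is the maximum of a linear program. Replacing these programs by their duals turns (14) into a linear system of polynomial size.

▶ **Lemma 17.** *If $Z\ge\mathrm{OPT}$, then (14) is feasible.*

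**Proof.** Take an optimal order. Let $y_{i\ell}=1$ if $O_i>h_\ell$, and $y_{i\ell}=0$ otherwise. Then (14a) is clear. The jobs with $O_i\le h_\ell$ form a final segment of the order, which gives (14b). Lemma 14 gives (14c).

The vector $\Theta'=\sum_{\ell<L}d_\ell y_\ell$ is obtained by rounding each entry of $\Theta$ up to a level. Since $\Theta_i\ge h_1$, we have $\Theta'\le(1+\epsilon)\Theta$. The left side of (14d) equals $\Phi(\Theta')$, so Lemma 10 gives (14d). ◀

▶ **Lemma 18.** *From a solution of (14) one can compute in polynomial time an index schedule of cost at most $(98+40\epsilon)Z/3$.*

**Proof.** Let $T=\{i:y_{iL}\le\frac34\}$. For $i\in T$, let $\eta_i$ be the smallest level $h_\ell$ with $y_{i\ell}\le\frac34$. For $i\notin T$, let $\eta_i=u$. Order $T$ by non-increasing $\eta_i$, and take the index schedule with $\lambda=2Z$.

For $\ell<L$, the inequality $\eta_i>h_\ell$ implies $y_{i\ell}>\frac34$. Hence $\mathbf 1_{\{i:\,\eta_i>h_\ell\}}\le\frac43y_\ell$. Likewise $\mathbf 1_{N\setminus T}\le\frac43y_L$. Constraints (14c) and (14d) therefore give

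$$u\sum_{i\notin T}g_i(\lambda)\le\tfrac{52}3Z,\qquad\Phi(\eta)\le\tfrac83(1+\epsilon)Z.$$

Now let $i\in T$ with $\eta_i=h_\ell$. Job $i$ and all later jobs $j$ satisfy $y_{j\ell}\le\frac34$. By (14b),

$$0<O_i-o_0\le4(\eta_i-o_0)^+,$$

so $O_i\le4\eta_i$. Thus $O_T\le4\eta$ and $\Theta\le4\eta$. We also have $u\mathbf 1_{N\setminus T}\le\eta$. The last three terms of (13) hence add up to at most $5\Phi(\eta)$. The total cost is at most

$$2Z+\tfrac{52}3Z+\tfrac{40}3(1+\epsilon)Z=\tfrac{98+40\epsilon}{3}Z.$$ ◀

**Proof of Theorem 3.** The bounds (12) hold for every order. Cover their range by a geometric grid of ratio $1+\epsilon$, and take the smallest grid value $Z$ for which (14) is feasible. By Lemma 17, $Z\le(1+\epsilon)\mathrm{OPT}$. Lemma 18 then gives a solution of cost at most

$$\tfrac13(1+\epsilon)(98+40\epsilon)\,\mathrm{OPT}<33\,\mathrm{OPT}.$$ ◀

Two questions remain open. We do not know whether ordering under a separable budget admits an approximation scheme, as it does for the box. Nor do we know whether a constant factor is possible when such budgets are combined with job-dependent underage rates.
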